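# How Many Noisy Variables Can a Prespecified Similarity Tolerate? A Sharp Threshold for Manifold Data in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold regularization builds its graph from a similarity function fixed in advance, and noisy input variables corrupt this graph. This paper determines how many such variables the best fixed similarity can tolerate. We observe $n$ points in $p$ variables. An unknown set of $s$ variables lies exactly on a $d$-dimensional set in general position, with $d<s$ fixed, and the other variables have bounded conditional densities.

We prove that some fixed nonnegative similarity links a typical point to nearby points of that set, uniformly over this class, **if and only if $p=o(n^{1/d-1/s})$**. The threshold is attained by averaging the Gaussian similarity over untrained Bernoulli masks. Far above it, harmonic label propagation with at most half the points labeled is inconsistent in the worst case, for every fixed similarity. Log-concave similarities, including all Gaussian ones, already fail to link nearby points when $p\gg\log n$.

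For smooth closed connected manifolds with $d\ge2$ and $s>d+2$, the mask-averaged Laplacian converges spectrally to the weighted Laplace–Beltrami operator when $p=o((n/\log^2n)^{(s-d-2)/(sd)})$. This exponent is optimal for convergence of the expected penalty, among similarities in $[0,1]$ of mean degree at least one. Finally, a mask computed in closed form from unlabeled data recovers the informative variables when $p=o(n^{2/d-2/s})$, which is beyond the reach of every fixed similarity.

## 1. Introduction

Graph-based semi-supervised learning joins similar inputs by heavy edges and asks the predictor to vary slowly along them (Zhu et al., 2003; Belkin et al., 2006). When the inputs lie on a manifold, the resulting Laplacian approximates a Laplace–Beltrami operator (García Trillos et al., 2020).

Noisy variables break this approximation. Zhang et al. (2026) show that one such variable can ruin a Laplacian classifier on the two-moon data, and they trace the failure to the prespecified similarity. Their method S²MAM learns Bernoulli masks on the variables by bilevel optimization. Their analysis covers stationarity of the mask updates and the risk of the unmasked estimator. It leaves the premise of the method open:

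> Is prespecifying the similarity really the obstacle, or have only the wrong similarities been prespecified? How many noisy variables can the best fixed similarity tolerate, and can a learned mask tolerate more?

A count suggests the answer. Two points agree within $\mu$ on all $s$ informative variables with probability about $\mu^d$. They agree by chance on some $s$ noisy variables with probability about $(p\mu)^s$. A point has neighbors at scale $\mu$ once $n\mu^d\gtrsim1$. True agreements therefore dominate when $p\ll n^{1/d-1/s}$.

Two things must be proved. A single formula must exploit this gap without knowing the informative variables, and no measurable similarity of any form may do better.

### 1.1 Contribution

All results fix $d<s$. The upper bounds assume that the informative variables lie exactly on a $d$-dimensional set in general position, and that the noisy ones have bounded conditional densities. The lower bounds use instances in the same class.

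- *An exact threshold.* A prespecified similarity with local neighborhoods exists if and only if $p=o(n^{1/d-1/s})$. The lower bound covers every nonnegative similarity, and holds for round spheres with independent uniform noise.
- *An optimal similarity.* The average of the masked Gaussian similarity attains the threshold, without labels or training. The noisy variables may be large and may depend on each other and on the manifold. At the same sample size, log-concave similarities tolerate only about $\log n$ variables.
- *A provable gain from learning.* One pass over the pairs yields a mask that tolerates $p=o(n^{2/d-2/s})$. Exhaustive search over masks tolerates exponentially many variables.

**Table 1.** Worst-case tolerance, with $p_0=n^{1/d-1/s}$ and $p_2=n^{(s-d-2)/(sd)}$.

| Graph | Goal | Possible if | Impossible if |
|---|---|---|---|
| Fixed and log-concave (inputs in $[0,1]^p$) | Local neighbors | $p=o(\log n)$ | $p\gg\log n$ |
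| Any fixed similarity | Local neighbors | $p=o(p_0)$ | $p\gtrsim p_0$ |
| Fixed, in $[0,1]$, mean degree $\ge1$ (for $s>d+2$) | Correct expected penalty | $p=o(p_2)$ | $p\gg p_2$ |
| Mask learned in one pass | Exact selection | $p=o(p_0^2)$ | Not studied |
| Mask learned by exhaustive search | Exact selection | $\log p=o(n)$ | Not studied |

### 1.2 Comparisons with the Related Works

*Laplacians of noisy data.* El Karoui and Wu (2016), Landa et al. (2021) and Ding and Wu (2023) study Euclidean kernels under high-dimensional noise. Ageev and Aizenbud (2026) prove spectral convergence when each point moves by much less than the bandwidth. These works allow noise in the informative coordinates, which we do not. We instead allow polynomially many noisy coordinates, each far larger than the bandwidth. The harm done to nearest neighbors by irrelevant attributes goes back to Langley and Iba (1993). We know of no earlier threshold that holds over all similarities.

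*Similarities that ignore some coordinates.* The kernel we use is not new. It is the all-subsets kernel (Shawe-Taylor and Cristianini, 2004), and its reading as input dropout appears in Duvenaud et al. (2014). Scoring a pair by its best-matching coordinates was proposed by Friedman and Meulman (2004) and Tung et al. (2006). Procopiuc et al. (2002) select the coordinates on which sampled points agree. What is new here is the limit of this kernel on manifolds, and its optimality.

*Learning the graph.* He et al. (2005) and Lindenbaum et al. (2021) select variables from unlabeled data through a Laplacian. Zhang et al. (2026) and Kokot et al. (2026) adapt the similarity using labels. Our lower bounds identify when some such adaptation is necessary.

*Borrowed tools.* We use Shearer's entropy inequality (Chung et al., 1986), the averaging argument of Kaufman (1968) for generic projections, and an entropy bound of Bobkov and Madiman (2011).

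## 2. Prespecified and Masked Similarities

### 2.1 Revisiting the Graph Laplacian

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d., with the first $l$ labeled. The informative variables form an unknown set $S$ of size $s$, and $\rho$ is the law of $X_S$. For independent copies $X,X'$ write $\Delta=X_S-X'_S$. The number $p$ may grow with $n$.

A *prespecified similarity* is a measurable function $W(x,x')>0$. It may depend on $n,p,d,s$, but not on $S$, on $\rho$ or on the sample. Put $W_{ij}=W(X_i,X_j)$ and, for $j\ne i$,
$$P_{ij}=W_{ij}\Big/\sum_{k\ne i}W_{ik}.$$
For symmetric $W$, the Laplacian $L$ is defined by $\mathbf u^\top L\mathbf u=\sum_{i<j}W_{ij}(u_i-u_j)^2$.

Let $J$ be a neighbor of the first point, drawn with probabilities $P_{1j}$. A sequence of similarities is **local** on a class of laws if, for every $r>0$,
$$\mathbb P(\|X_{1,S}-X_{J,S}\|>r)\to0\quad\text{uniformly over the class.}$$
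Similarities that take the value zero are included as limits of $W+\epsilon$. An isolated point then picks a uniform neighbor.

A vector $\mathbf u$ is *harmonic* if $u_i=\sum_jP_{ij}u_j$ for all $i>l$. Every minimizer of a loss on the labeled points plus $\lambda\mathbf u^\top L\mathbf u$, with $\lambda>0$, is harmonic.

### 2.2 Averaging over Bernoulli Masks

For a bandwidth $\mu$ and a set $T$ of variables, put
$$k_j=\exp\{-(x^{(j)}-x'^{(j)})^2/\mu^2\},\qquad W^T=\prod_{j\in T}k_j .$$
Thus $W^S$ is the oracle similarity. Keep each variable independently with probability $1/(1+\tau)$ and average the masked similarity. Up to a constant factor, the result is
$$W_\tau=\prod_{j=1}^p(\tau+k_j).\tag{1}$$
For the analysis we rescale it to
$$\widetilde W=\tau^{s-p}W_\tau=\sum_{T\subseteq[p]}\tau^{s-|T|}W^T.\tag{2}$$

**Remark 2.1.** The position of the expectation matters. Placing the expected mask inside the Gaussian gives a log-concave similarity, which for untrained masks meets the $\log n$ barrier. Taking the expectation outside gives (1).

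### 2.3 Computing Algorithm

**Step 1.** Evaluate (1) on all pairs. This already gives a prespecified graph.

**Step 2 (optional).** Compute the mask probabilities
$$\hat m_j=\frac{\sum_{\text{pairs}}W_\tau\,k_j/(\tau+k_j)}{\sum_{\text{pairs}}W_\tau},\qquad \hat S=\{j:\hat m_j>1/2\}.\tag{3}$$

**Step 3.** Form the Laplacian of $W_\tau$, or of $W^{\hat S}$ if Step 2 was run.

The total cost is $O(n^2p)$ arithmetic operations.

## 3. Theoretical Assessments

All proofs are in the Appendix. Constants $c,C$ do not depend on $n$, $p$, $\mu$, $\tau$ or the similarity.

### 3.1 The Threshold

**Assumption 3.1 (dimension).** The support of $\rho$ has diameter at most $\Lambda$. For $y$ in the support and $0<r\le1$,
$$\Lambda^{-1}r^d\le\rho\{\|\cdot-y\|\le r\}\le\Lambda r^d .$$

**Assumption 3.2 (noise).** For every $T\subseteq S^c$, the conditional law of $X_T$ given $X_S$ has a density bounded by $B^{|T|}$.

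**Assumption 3.3 (general position of order $a$).** Here $a\in\{0,2\}$ and $d+a<s$. For every nonempty $A\subsetneq S$,
$$\mathbb E\big[\|\Delta\|^a\|\Delta_A\|^{-b}\big]\le\Lambda,\qquad b=\frac{(d+a)|A|+1/2}{s}.$$

Let $\mathcal P_a$ be the class of laws satisfying all three assumptions, and put $p_a=n^{(s-d-a)/(sd)}$.

**Remark 3.4.** Assumption 3.2 holds if the noisy variables are arbitrary random variables plus independent Gaussian noise of covariance $\succeq\sigma^2I$. For $a=0$, Assumption 3.3 asks each subset $A$ to carry more than its share $d|A|/s$ of the dimension. It can fail when informative variables are duplicated. Under Assumption 3.1, it holds with some finite constant for almost every rotation of $\rho$ (Appendix A.1).

**Theorem 3.5.** Fix $1\le d<s$, $B\ge1$ and a sufficiently large $\Lambda$.

1. Prespecified similarities that are local on $\mathcal P_0$ exist if and only if $p=o(n^{1/d-1/s})$. In that case (1) is local for suitable $\mu,\tau$.
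2. Restrict $\mathcal P_0$ to laws on $[0,1]^p$ and require each $W(x,\cdot)$ to be log-concave. Local similarities exist if $p=o(\log n)$, and do not exist if $p/\log n\to\infty$.

### 3.2 Recovery of the Oracle Graph

**Theorem 3.6.** Let the law be in $\mathcal P_a$, and let $0<\mu\le1$ and $Bp\mu\le\tau\le\mu^{(d+a)/s}$. Put
$$\varepsilon_a=\frac{Bp\mu}{\tau}+\frac{\tau^s}{\mu^{d+a}}+\mu^{1/(2s)}.$$
Then $\widetilde W\ge W^S$ pointwise, and
$$\mathbb E\big[(\widetilde W-W^S)\|\Delta\|^a\big]\le C\mu^{d+a}\varepsilon_a .$$

Suppose $N\to\infty$ and $p=o(N^{(s-d-a)/(sd)})$. Choose
$$\mu=(\omega/N)^{1/d},\qquad \tau=\mu^{(d+a)/s}/\omega,\tag{4}$$
with $\omega\to\infty$ slowly enough. Then the conditions on $\mu,\tau$ hold eventually, $N\mu^d\to\infty$, and $\varepsilon_a\to0$. We use (4) with $N=n$, $N=n/\log^2n$ and $N=n^2$.

**Corollary 3.7.** Assume the conditions of Theorem 3.6 with $a=0$.

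1. The first rows of the transition matrices of $W_\tau$ and $W^S$ have expected total variation distance at most $C(\varepsilon_0+1/(n\mu^d))$.
2. Let $f:\mathbb R^s\to[0,1]$ be Lipschitz and $f_i=f(X_{i,S})$. Let $\mathbf u$ be harmonic for $W_\tau$, with $u_i=f_i$ for $i\le l$. Then
$$\mathbb E\frac1n\sum_i(u_i-f_i)^2\le C\Big[\frac nl\big(\mathrm{Lip}(f)^2\mu^2+\varepsilon_0\big)+\frac1{l\mu^d}\Big].$$

In particular, when $p=o(p_0)$, label propagation is consistent from any fixed positive fraction of noiseless labels.

For the next result, let $\rho$ have a smooth positive density $q$ on a fixed smooth, compact, connected $d$-manifold $M\subset\mathbb R^s$ without boundary. Put $\mathcal D(f)=\int_M|\nabla f|^2q^2$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-q^{-1}\operatorname{div}(q^2\nabla\,\cdot)$. Let $\mathcal L$ be $4\pi^{-d/2}(n\mu^{d+2})^{-1}$ times the Laplacian of $\widetilde W$, or of $\min(\widetilde W,1)$.

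**Corollary 3.8.** Let $s>d+2$ and let the law be in $\mathcal P_2$.

1. Suppose $p=o(p_2)$, and use (4) with $N=n$. For smooth $f$ with sampled vector $\mathbf f$, we have $n^{-1}\mathbf f^\top\mathcal L\mathbf f\to\mathcal D(f)$ in $L^1$.
2. Suppose $d\ge2$ and $p=o((n/\log^2n)^{(s-d-2)/(sd)})$, and use (4) with $N=n/\log^2n$. Then $\lambda_k(\mathcal L)\to\lambda_k$ in probability for every $k$. If $\lambda_k<\lambda_{k+1}$, the projection onto the first $k$ eigenvectors of $\mathcal L$ and the projection onto the first $k$ sampled eigenfunctions differ by $o_{\mathbb P}(1)$ in Frobenius norm.

### 3.3 Lower Bounds for Every Prespecified Similarity

The hard instances are round spheres. Draw the following independently:

- $S$, uniform among the $s$-subsets of $[p]$;
- a center $v$, uniform on $[1/4,3/4]^s$;
- a radius $R$, uniform on $[1/16,1/8]$;
- an orthogonal matrix $O$, from Haar measure conditioned on a fixed set of measure at least $1/2$.

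Given the instance $\theta=(S,v,R,O)$, set $X_S=v+ROZ$, where $Z$ is uniform on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}\subseteq\mathbb R^s$. The other variables are independent and uniform on $[0,1]$.

Appendix A.1 chooses the set of matrices so that every instance lies in $\mathcal P_0$, and also in $\mathcal P_2$ if $s>d+2$. Probabilities in this subsection include the draw of $\theta$.

**Theorem 3.9.** For every sequence of prespecified similarities, the following hold.

1. If $\liminf p/p_0>0$, then $\liminf\mathbb P(\|X_{1,S}-X_{J,S}\|>1/16)>0$.
2. If $p/p_0\to\infty$, the conditional law of $X_{J,S}$ given $(\theta,X_1)$ has expected total variation distance $o(1)$ from $\rho$.
3. If each $W(x,\cdot)$ is log-concave, the conclusion of part 2 holds whenever $p/\log n\to\infty$.
4. Let $p/p_0\to\infty$ and $l\le n/2$. There is a $16$-Lipschitz target $f=f_\theta$ with values in $[0,1]$ such that every data-dependent harmonic $\mathbf u\in[0,1]^n$ satisfies
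$$\liminf\ \mathbb E\frac1n\sum_i(u_i-f_i)^2\ge c_d>0 .$$

**Theorem 3.10.** Let $s>d+2$ and $p/p_2\to\infty$. Let $W$ be prespecified, with $0\le W\le1$ and $n\,\mathbb EW(X,X')\ge1$. Let $w_0$ be its integral over $[0,1]^{2p}$. For every fixed Lipschitz function $\varphi$ on $\mathbb S^d$,
$$\mathbb E\big[W(X,X')(\varphi(Z)-\varphi(Z'))^2\big]=w_0\big(2\operatorname{Var}\varphi(Z)+o(1)\big).$$

**Remark 3.11.** Above $p_2$, the expected penalty measures variance and no longer measures smoothness. It charges normalized spherical harmonics of different degrees equally. Below $p_2$, the similarity $\min(\widetilde W,1)$ meets the hypotheses on $W$ and has the correct penalty, by Corollary 3.8.

### 3.4 Learned Masks

**Theorem 3.12.** Let the law be in $\mathcal P_0$.

1. Under the conditions of Theorem 3.6 with $a=0$, the mask (3) satisfies
$$\mathbb P(\hat S\ne S)\le C\big(\varepsilon_0+1/n+1/(n^2\mu^d)\big).$$
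With (4) and $N=n^2$, this tends to zero whenever $p=o(n^{2/d-2/s})$.
2. For a small constant $\mu$ depending on $d,s,\Lambda,B$, the set $T$ of size $s$ that maximizes $\sum_{\text{pairs}}W^T$ equals $S$ with probability at least $1-2p^se^{-cn}$.

## 4. The Two-Moon Example

We report no experiments, but the motivating example of Zhang et al. (2026) illustrates the bounds. Two exact circular arcs in the plane have $d=1$ and $s=2$. Each coordinate satisfies $\mathbb P(|\Delta_j|\le t)\le Ct\log(e/t)$ for $t\le1$, so Assumption 3.3 holds with $a=0$ and $b=3/4$. Independent Gaussian noisy variables satisfy Assumption 3.2.

The mask-averaged graph therefore tolerates $o(\sqrt n)$ noisy variables, and the one-pass mask tolerates $o(n)$. Over the class of planar curves, no fixed similarity improves on $\sqrt n$, and no Gaussian one improves on $\log n$.

## 5. Conclusion

For exact manifold data in general position, prespecifying the similarity is an obstacle precisely from $p\asymp n^{1/d-1/s}$ onward. Gaussian similarities fail much earlier, and averaging over untrained masks closes that gap. Beyond the threshold the graph must adapt to the data, and unlabeled data suffice for this up to exponentially many variables.

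The results have three limits. First, the constants and the tuning depend on the fixed $d$ and $s$. Second, the polynomial tolerance needs thin data: if $X_S$ is uniform on $[0,1]^s$, the proof of Theorem 3.9(2), using only (9) below, shows that every fixed similarity fails when $p\gg\log n$. Third, the lower bounds concern nonnegative weights used for averaging or as a penalty. They do not exclude signed kernels, or the extraction of a weak signal from the eigenvectors of a dense graph.

## Appendix A. Proofs of the Upper Bounds

Assumption 3.1 and a sum over shells of width $\mu$ give, for $0<\mu\le1$,
$$c\mu^d\le\mathbb E[W^S\mid X]\le C\mu^d,\qquad \mathbb E[W^S\|\Delta\|^2\mid X]\le C\mu^{d+2}.\tag{5}$$
Since $W^S\le1$, Chebyshev's inequality gives the following for any fixed set $I$ of indices with $i\notin I$:
$$\mathbb P\Big(\sum_{j\in I}W^S_{ij}<c|I|\mu^d\Big)\le \frac C{|I|\mu^d}.\tag{6}$$
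Integrating the Gaussian against the density in Assumption 3.2 gives, for $T\subseteq S^c$,
$$\mathbb E[W^T\mid X_S,X_S']\le(\sqrt\pi B\mu)^{|T|}.\tag{7}$$

### A.1 Generic rotations

Since $d+a\le s-1$ and $1\le|A|\le s-1$, the exponent in Assumption 3.3 satisfies $b<|A|$ and $b<d+a$.

The first inequality gives $\mathbb E_O\|(Ow)_A\|^{-b}=C\|w\|^{-b}$ for Haar-distributed $O$. The second, with Assumption 3.1, gives $\mathbb E\|\Delta\|^{a-b}<\infty$. By Fubini's theorem, the quantity in Assumption 3.3 has a finite Haar average. This proves the last claim of Remark 3.4.

Now apply Markov's inequality to the sum of these quantities for the unit sphere. It gives a set of matrices of measure at least $1/2$ on which they are all bounded by a constant depending on $d,s$. Scaling by $R\in[1/16,1/8]$ changes only this constant. This is the set used in Section 3.3.

### A.2 Proof of Theorem 3.6

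Write $\widetilde W=FG$, where
$$F=\prod_{j\in S}(\tau+k_j)\ge W^S,\qquad G=\prod_{j\notin S}(1+k_j/\tau)\ge1 .$$
Put $\eta=\sqrt\pi Bp\mu/\tau\le\sqrt\pi$. Expanding $G$ and using (7) gives $\mathbb E[G\mid X_S,X_S']\le e^\eta$. Since $\widetilde W-W^S=(F-W^S)G+W^S(G-1)$, (5) yields
$$\mathbb E[(\widetilde W-W^S)\|\Delta\|^a]\le C\sum_{A\subsetneq S}\tau^{s-|A|}\,\mathbb E[W^A\|\Delta\|^a]+C\eta\mu^{d+a}.$$

The term $A=\emptyset$ is at most $C\tau^s$. For the other terms, $e^{-t^2}\le Ct^{-b}$ and Assumption 3.3 give
$$\mathbb E[W^A\|\Delta\|^a]\le C\mu^{(d+a)|A|/s+1/(2s)}.\tag{8}$$
As $\tau\le\mu^{(d+a)/s}$, each of these terms is at most $C\mu^{d+a+1/(2s)}$. ∎

### A.3 Proof of Corollary 3.7

*Part 1.* Let $\widetilde D\ge D^S$ be the degrees of the first point under $\widetilde W$ and $W^S$. The row for $\widetilde W$ dominates $D^S/\widetilde D$ times the oracle row. The distance is therefore at most $(\widetilde D-D^S)/\widetilde D$. Bound the denominator by (6) and the expected numerator by Theorem 3.6.

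*Part 2.* Let $L$ be the Laplacian of $\widetilde W$ and put $\mathbf e=\mathbf u-\mathbf f$. The vector $\mathbf e$ vanishes on labeled points and $L\mathbf u$ vanishes on the others, so $\mathbf e^\top L\mathbf u=0$. Hence
$$\sum_{i>l}e_i^2\sum_{j\le l}W^S_{ij}\le\mathbf e^\top L\mathbf e\le\mathbf f^\top L\mathbf f .$$
By (5) and Theorem 3.6, the right side has expectation at most $Cn^2\mu^d(\mathrm{Lip}(f)^2\mu^2+\varepsilon_0)$. Apply (6) to each inner sum. For the exceptional indices use $|e_i|\le1$, which follows from the maximum principle. ∎

### A.4 Proof of Corollary 3.8

Both choices of similarity lie between $W^S$ and $\widetilde W$.

*Part 1.* A smooth $f$ on $M$ is Lipschitz. By Theorem 3.6, replacing the similarity by $W^S$ changes $n^{-1}\mathbf f^\top\mathcal L\mathbf f$ by $O(\varepsilon_2)$ in $L^1$.

Consider the kernel $\mu^{-d-2}W^S(f(X_S)-f(X'_S))^2$. Rescaling to tangent coordinates shows that its mean tends to
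$$\mathcal D(f)\int_{\mathbb R^d} e^{-\|w\|^2}w_1^2\,dw=\tfrac12\pi^{d/2}\mathcal D(f).$$
The kernel is at most $C\mu^{-d}$, and its conditional mean is at most $C$ by (5). Its U-statistic thus has variance at most $C/n+C/(n^2\mu^d)\to0$.

*Part 2.* The proof of part 1 also applies with this tuning. Let $V$ be the span of the first $k$ sampled eigenfunctions. By polarization and the law of large numbers, the compression of $\mathcal L$ to $V$ has eigenvalues converging to $\lambda_1,\dots,\lambda_k$. The min–max principle gives $\lambda_k(\mathcal L)\le\lambda_k+o_{\mathbb P}(1)$.

For the reverse inequality we use the following consequence of the eigenvalue and transport estimates of García Trillos et al. (2020). Let $d\ge2$, $\mu\to0$ and $n\mu^d\ge\log^2n$. Take a nonincreasing radial kernel that is supported on a ball and Lipschitz on that ball. Then the $k$th eigenvalue of its unnormalized graph Laplacian, normalized by the kernel's second moment, tends to $\lambda_k$ in probability.

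Apply this to $W^S\mathbf 1\{\|\Delta\|\le K\mu\}$, which our similarity dominates. It gives $\lambda_k(\mathcal L)\ge c_K\lambda_k-o_{\mathbb P}(1)$. Here $c_K$ is the fraction of the Gaussian second moment inside radius $K$, so $c_K\to1$ as $K\to\infty$.

Finally, let $\Pi_V$ and $\hat\Pi$ be the two projections. Expanding in the eigenvectors of $\mathcal L$ gives
$$\tfrac12\big(\lambda_{k+1}(\mathcal L)-\lambda_k(\mathcal L)\big)\|\Pi_V-\hat\Pi\|_F^2\le\operatorname{tr}(\Pi_V\mathcal L)-\sum_{i\le k}\lambda_i(\mathcal L)=o_{\mathbb P}(1).\qquad∎$$

### A.5 Proof of Theorem 3.12

*Part 1.* By (2), $\hat m_j$ is the probability that $j\in T$ when a pair and a set $T$ are drawn jointly with weight $\tau^{s-|T|}W^T$. Therefore
$$\sum_j|\hat m_j-\mathbf 1_S(j)|=\frac{\sum_{\text{pairs}}\sum_T|T\triangle S|\,\tau^{s-|T|}W^T}{\sum_{\text{pairs}}\widetilde W}.$$
Use $|T\triangle S|\le s\mathbf 1\{T\ne S\}+|T\setminus S|$ and (7). Each pair then contributes to the numerator, in expectation, at most
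$$s\,\mathbb E(\widetilde W-W^S)+\eta e^\eta\,\mathbb EF\le C\mu^d\varepsilon_0 .$$

The denominator is at least $\sum_{\text{pairs}}W^S$. By (5), this sum has mean at least $cn^2\mu^d$ and variance at most $C(n^3\mu^{2d}+n^2\mu^d)$. Chebyshev's and Markov's inequalities show that the ratio is below $1/2$, except with the stated probability.

*Part 2.* Let $|T|=s$ and $k=|T\cap S|<s$. By (7) and (8),
$$\mathbb EW^T\le C(B\mu)^{s-k}\mu^{dk/s}\le C'\mu^{d+1/s},$$
whereas $\mathbb EW^S\ge c\mu^d$. A small constant $\mu$ thus leaves a constant gap. Hoeffding's inequality for U-statistics and a union bound over $T$ finish the proof. ∎

## Appendix B. Marginals of a Bounded Density

Let $\nu$ be the uniform law on $[0,1]^p$. For a function $h$ on this cube, $h_S(y)$ denotes its integral over the coordinates outside $S$. In this appendix $S$ is a uniform $s$-subset, $x\in[0,1]^p$ is fixed, and $t_y=\|y-x_S\|$ for $y\in[0,1]^s$.

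**Lemma B.1.** Let $h$ be a probability density on the cube with $h\le H\le n^5$. Then
$$\mathbb E_S\int h_S\log h_S\le\frac{s\log H}p,\qquad \mathbb E_S\|h_S-1\|_1\le\sqrt{\frac{2s\log H}p}.\tag{9}$$
Let $a\in\{0,2\}$ with $D=d+a<s$, and suppose $\liminf p/p_a>0$. Fix $\zeta>0$ and $r_1\in(0,1]$, and put $r_0=(\zeta/n)^{1/d}$. Uniformly in $h$ and $x$,
$$\mathbb E_S\int_{r_0<t_y\le r_1}h_S(y)\,t_y^{D-s}\,dy\le Cr_1^D+C_\zeta(p_a/p)^s+o(1).\tag{10}$$

*Proof.* The first bound in (9) is Shearer's inequality. Indeed, the chain rule writes $\int h\log h\le\log H$ as a sum of $p$ conditional relative entropies. By convexity, $\int h_S\log h_S$ is at most the sum of those indexed by $S$. The second bound follows from Pinsker's inequality.

For (10), draw $x'$ from $h$ and let $N$ be the number of coordinates with $|x'^{(j)}-x^{(j)}|\le r$. Then
$$\mathbb E_S\int_{t_y\le r}h_S\le\mathbb E\Big[\binom Ns\Big/\binom ps\Big]\le\mathbb E(N/p)^s.$$
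Take $\beta=\log(e+1/(pr))\ge1$. Comparison with $\nu$ gives
$$\mathbb Ee^{\beta N}\le H\exp\{2pr(e^\beta-1)\}\le He^{4pr+2}.$$
So $N$ exceeds $(\log H+4pr+2)/\beta+z$ with probability at most $e^{-z}$. It follows that
$$\mathbb E_S\int_{t_y\le r}h_S\le C\big(r^s+(\kappa_r/p)^s\big),\qquad\kappa_r=1+\frac{\log H}{\log(e+1/(pr))}.$$

Summing over dyadic shells bounds the left side of (10) by
$$Cr_1^D+C\sum_r r^{D-s}(\kappa_r/p)^s,$$
where $r$ ranges over the values $r_12^{-k}>r_0$. Split this sum at $r_*=p^{-1}n^{-1/(2s)}$.

- For $r\le r_*$ we have $\kappa_r\le1+10s$. These terms total at most $Cr_0^{D-s}p^{-s}=C_\zeta(p_a/p)^s$.
- For $r>r_*$ we have $\kappa_r\le1+5\log n$. These terms total at most $C(\log n)^sn^{(s-D)/(2s)}p^{-D}$. This is $o(1)$, because $p^D\ge cn^{(s-D)/s}$. ∎

Define
$$\Psi(h,x,S)=\int|h_S(y)-1|\,t_y^{d-s}\,dy .$$

**Lemma B.2.** Fix $A\ge1$ and consider probability densities $h\le An$.

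1. If $p/p_0\to\infty$, then $\mathbb E_S\Psi\to0$, uniformly in $h$ and $x$.
2. Suppose $p/\log n\to\infty$ and $h$ is log-concave. Call $S$ *good* if $\int h_S\log h_S\le1$. Then $\mathbb P(S\text{ is not good})\to0$ and $\mathbb E_S[\Psi;\,S\text{ good}]\to0$, uniformly in $h$ and $x$.

*Proof.* By (9), the region $t_y>r_1$ contributes at most $r_1^{d-s}\,\mathbb E_S\|h_S-1\|_1=o(1)$.

For part 1, the region $t_y\le r_0$ contributes at most $CAnr_0^d=CA\zeta$. By (10), the remaining region contributes at most $Cr_1^d+o(1)$. Let $\zeta$ and $r_1$ tend to zero.

For part 2, the first claim follows from (9) and Markov's inequality. The marginal $h_S$ is log-concave by Prékopa's theorem. Every log-concave density $g$ on $\mathbb R^s$ satisfies $\log\|g\|_\infty\le s+\int g\log g$ (Bobkov and Madiman, 2011). Thus $h_S\le e^{s+1}$ for good $S$, and the region $t_y\le r_1$ contributes at most $Cr_1^d$. ∎

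## Appendix C. Proofs of the Lower Bounds

### C.1 Two preliminaries

*The law of a pair.* Before $O$ is conditioned, $\Delta=RO(Z-Z')$ is rotation invariant. Averaging over $R$ shows that $\|\Delta\|$ has density at $t$ at most
$$(2/t)\,\mathbb P(\|Z-Z'\|\le16t)\le Ct^{d-1}.$$
So $\Delta$ has density at most $C\|w\|^{d-s}$ at $w$. Given $\Delta$, the random center gives $X_S$ a density at most $2^s$. Conditioning $O$ costs a factor of at most two. Hence, for every nonnegative $\Phi$,
$$\mathbb E\,\Phi(S,X,X'_S)\le C\int\mathbb E_S\int\Phi(S,x,y)\,t_y^{d-s}\,dy\,d\nu(x).\tag{11}$$
In particular, the law of $(S,X)$ is at most $C$ times the uniform law.

*Exponential clocks.* Let $E_j$ be independent standard exponential variables, and let point $j$ *ring* at time $E_j/W(X_1,X_j)$. The first point to ring has the law of $J$, and its index is independent of its ringing time. A point $x'$ rings by time $t$ with probability
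$$g_t(x,x')=1-e^{-tW(x,x')}.$$
For $0<\alpha<n$, define $t_\alpha(x)$ by $\int g_{t_\alpha(x)}(x,x')\,d\nu(x')=\alpha/n$. Then
$$h^{\alpha,x}=(n/\alpha)\,g_{t_\alpha(x)}(x,\cdot)$$
is a probability density bounded by $n/\alpha$. It is log-concave whenever $W(x,\cdot)$ is, because $z\mapsto\log(1-e^{-e^z})$ is increasing and concave.

Given $\theta$, $X_1$ and $X_{j,S}=y$, point $j$ rings by time $t_\alpha(X_1)$ with probability $(\alpha/n)\,h_S^{\alpha,X_1}(y)$.

### C.2 Proof of Theorem 3.9

*Part 1.* Take $\alpha=1$. Let $\gamma_{\rm near}$ and $\gamma_{\rm far}$ be the integrals of $h_S^{1,X_1}$ against $\rho$ over the points within distance $1/16$ of $X_{1,S}$ and over the remaining points.

By (11), (10) and the bound $h\le n$ on $t_y\le r_0$, we have $\mathbb E\gamma_{\rm near}\le C_1$ for some constant $C_1$. The far points have $\rho$-mass at least $1/2$. By (11) and (9), $\gamma_{\rm far}$ differs from that mass by $o(1)$ in $L^1$.

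So with probability at least $1/2-o(1)$ we have $\gamma_{\rm near}\le2C_1$ and $\gamma_{\rm far}\ge1/3$. On this event, the conditional probability that some far point and no near point rings by time $t_1(X_1)$ is at least $e^{-2C_1}(1-e^{-1/3})-o(1)$. In that case $J$ is far.

*Parts 2 and 3.* Fix $\delta\in(0,1)$ and $K=\lceil\delta^{-1}\log(1/\delta)\rceil$. Give point $j$ the mark $k$ if $k\le K$ is the least index such that it rings by time $t_{k\delta}(X_1)$. Give it the mark $\infty$ if there is no such index.

Compare these with *ideal marks*, which are independent of the positions $X_{j,S}$ and take each finite value with probability $\delta/n$. Given $(\theta,X_1)$, the two laws of the $n-1$ pairs (position, mark) have total variation distance at most
$$\min\Big\{1,\ \sum_{k\le K}k\delta\int\big|h_S^{k\delta,X_1}-1\big|\,d\rho\Big\}.$$
By (11) and Lemma B.2, this has expectation $o(1)$. For part 3, bound it by $1$ when $S$ is not good for one of the $K$ densities.

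All ideal marks are infinite with probability $e^{-K\delta}+o(1)\le\delta+o(1)$. The smallest finite ideal mark is tied with probability at most
$$\sum_{k\le K}\binom{n-1}2\Big(\frac\delta n\Big)^2\Big(1-\frac{(k-1)\delta}n\Big)^{n-3}\le\delta+o(1).$$
When the smallest mark is finite and unique, its holder is $J$. Under the ideal law, the position of the first holder of the smallest mark has law exactly $\rho$. The expected total variation distance is therefore at most $2\delta+o(1)$. Let $\delta\to0$.

*Part 4.* Define
$$f(y)=\min\big\{1,\max\{0,\tfrac12+\langle y-v,Oe_1\rangle/R\}\big\},$$
where $e_1$ is the first basis vector. This function equals $1$ on a cap $C_+$ and $0$ on the opposite cap $C_-$. Both caps have mass $m=\mathbb P(Z^{(1)}\ge1/2)$.

Put $\chi=\mathbf 1_{C_-}-\mathbf 1_{C_+}$, $\chi_i=\chi(X_{i,S})$ and $\mathcal E=\mathbb E\frac1n\sum_i(u_i-f_i)^2$. Let $U$ be the set of unlabeled indices, so that $|U|\ge n/2$. Write $g(x,x')=g_{t_{1/2}(x)}(x,x')$ and $g_{ij}=g(X_i,X_j)$. We bound
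$$\Gamma=\frac1{|U|}\sum_{i\in U}\chi_iN_i,\qquad N_i=\sum_{j\ne i}g_{ij}(1-u_j),$$
from below and from above.

*Lower bound.* Put
$$F_i=1-\prod_{j\ne i}(1-g_{ij}),\qquad Q_i=\sum_{j\ne i}g_{ij}\Big(1-\prod_{k\ne i,j}(1-g_{ik})\Big).$$
In the race for point $i$, the probability that $j$ rings first and does so by time $t_{1/2}(X_i)$ is $F_iP_{ij}$. This lies between $g_{ij}\prod_{k\ne i,j}(1-g_{ik})$ and $g_{ij}$. Multiply by $1-u_j$, sum over $j$, and use harmonicity. For $i\in U$ this gives
$$F_i(1-u_i)\le N_i\le1-u_i+Q_i .$$
Consequently,
$$\chi_iN_i\ge\mathbf 1_{C_-}F_i-\mathbf 1_{C_+}Q_i-|u_i-f_i|.$$

Let $\gamma=\mathbb E[g_{ij}\mid\theta,X_i]$. By (11) and Lemma B.2, $n\gamma\to1/2$ in $L^1$. Given $(\theta,X_i)$, the means of $F_i$ and $Q_i$ are $1-(1-\gamma)^{n-1}$ and $(n-1)\gamma(1-(1-\gamma)^{n-2})$. They converge in $L^1$ to $1-e^{-1/2}$ and to half that number. Since $\frac12(1-e^{-1/2})>1/6$,
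$$\mathbb E\Gamma\ge m/6-2\sqrt{\mathcal E}-o(1).$$

*Upper bound.* Write
$$\Gamma=\frac1{|U|}\sum_j(1-u_j)K_j,\qquad K_j=\sum_{i\in U\setminus\{j\}}\chi_ig_{ij},$$
and let $\bar K_j=\mathbb E[K_j\mid\theta,X_j]$. We now apply Lemma B.2 in the first argument of $g$. Put $\bar g(x')=\int g(x,x')\,d\nu(x)$. Then
$$h^{x'}=\frac{g(\cdot,x')+1/n}{\bar g(x')+1/n}$$
is a probability density bounded by $2n$. As $\int\chi\,d\rho=0$,
$$|\bar K_j|\le(n\bar g(X_j)+1)\int|h^{X_j}_S-1|\,d\rho .$$
Since $\int(n\bar g+1)\,d\nu=3/2$, (11) and Lemma B.2 give $\mathbb E|\bar K_j|=o(1)$.

Given $(\theta,X_j)$, the terms of $K_j$ are independent. Hence
$$\mathbb E(K_j-\bar K_j)^2\le n\,\mathbb Eg_{ij}=1/2+o(1),\qquad \mathbb E[(1-f_j)(K_j-\bar K_j)]=0 .$$
Writing $1-u_j=(1-f_j)-(u_j-f_j)$ and applying Cauchy–Schwarz gives $\mathbb E\Gamma\le2\sqrt{\mathcal E}+o(1)$.

The two bounds together give $\liminf\mathcal E\ge(m/24)^2$. ∎

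### C.3 Proof of Theorem 3.10

Put $\bar W(x)=\int W(x,\cdot)\,d\nu$ and $w=w_0+n^{-4}$. The function
$$h^x=\frac{W(x,\cdot)+n^{-4}}{\bar W(x)+n^{-4}}$$
is a probability density bounded by $n^5$.

Fix $\zeta$ small enough that $r_0=(\zeta/n)^{1/d}$ satisfies $\mathbb P(\|\Delta\|\le r_0)\le1/(2n)$. By (11) and (10) with $a=2$, for each fixed $r_1\le1$,
$$\mathbb E[W\|\Delta\|^2;\ r_0<\|\Delta\|\le r_1]\le Cw\,(r_1^{d+2}+o(1)).\tag{12}$$
Also, (11) gives $\mathbb E[W;\|\Delta\|>r_1]\le Cr_1^{d-s}w$.

The degree condition now implies
$$\frac1{2n}\le\mathbb E[W;\|\Delta\|>r_0]\le Cw\,r_0^{-2}\big(r_1^{d+2}+o(1)\big).$$
As $r_1$ is arbitrary, $r_0^2/n=o(w)$. Because $r_0^2/n\ge cn^{-3}$, we conclude that $w\sim w_0$ and $r_0^{d+2}=o(w_0)$.

Let $\psi=(\varphi(Z)-\varphi(Z'))^2$. It is bounded and at most $C\|\Delta\|^2$. Pairs with $\|\Delta\|\le r_0$ contribute $O(r_0^{d+2})=o(w_0)$ to $\mathbb E[W\psi]$. By (12), pairs with $r_0<\|\Delta\|\le r_1$ contribute at most $Cw_0(r_1^{d+2}+o(1))$.

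On $\|\Delta\|>r_1$ the factor $t_y^{d-s}$ in (11) is bounded. Integrate out the noisy coordinates of $X'$ and apply (9) to $h^x$. This replaces $W$ by $\bar W(X)$ with error $o(w_0)$. Next integrate out the noisy coordinates of $X$ and apply (9) to the density $(\bar W+n^{-4})/w$. This replaces $\bar W(X)$ by $w_0$, again with error $o(w_0)$.

These pairs thus contribute $w_0(\mathbb E[\psi;\|\Delta\|>r_1]+o(1))$. Let $r_1\to0$ and use $\mathbb E\psi=2\operatorname{Var}\varphi(Z)$. ∎

### C.4 Proof of Theorem 3.5

*Part 1.* Suppose $p=o(p_0)$ and use (4) with $N=n$. By (6), the oracle neighbor lies farther than $r$ with probability at most $C\mu^{-d}e^{-r^2/\mu^2}+C/(n\mu^d)$, which tends to zero. By Corollary 3.7(1), the similarity (1) is local too. If $p\ne o(p_0)$, apply Theorem 3.9(1) along a subsequence on which $p/p_0$ is bounded below.

*Part 2.* Impossibility follows from Theorem 3.9(3). For $p=o(\log n)$, take the log-concave similarity $W=\exp(-n\|x-x'\|_\infty)$. Divide the cube into $K^p$ equal cells, with $K=\lfloor n^{1/(2p)}\rfloor\to\infty$.

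The first point is alone in its cell with probability at most $K^p/n\le n^{-1/2}$. Otherwise, the points at sup-distance greater than $1/K+n^{-1/2}$ from it receive total transition probability at most $ne^{-\sqrt n}$. So this similarity is local. ∎
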